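# ON PROJECTION PURSUIT REGRESSION WITHOUT MULTIVARIATE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

We determine how accurately the direction of the best ridge approximation to a $p$-variate regression function can be estimated when neither that function nor the design is assumed to be smooth. We assume moment bounds, quadratic growth of the approximation error away from the best direction, and that the best ridge profile is $s$-Hölder with compact support. For $s>3/2$ and $2\le p\le n$ the minimax rate is $(p/n)^{1/2}$, with constants free of $p$. For $1<s<3/2$ and fixed $p$ it is $n^{-2s/(2s+3)}$. In both cases the approximation itself is estimated at the one-dimensional rate plus the error in direction. Under the corresponding assumptions the upper bounds extend to any fixed number of pursuit stages, to jointly fitted sums of ridge functions, and to $q$-dimensional projections with $s>q/2$, where the threshold becomes $1+q/2$. The proofs rest on the fact that optimality of a direction forces the projected regression to be Lipschitz at that direction.

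## 1. Introduction

The attraction of projection pursuit regression is that it replaces a high-dimensional object, which cannot be estimated well, by a low-dimensional one. Given a response $Y$ and a $p$-vector $X$, one seeks the unit vector $\theta_0$ for which $E(Y\mid\theta\cdot X)$ is the best predictor of $Y$, together with the profile $g(u)=E(Y\mid\theta_0\cdot X=u)$. No model for $G(x)=E(Y\mid X=x)$ is involved. Yet the high-dimensional objects return in the theory, as assumptions. Hall [6] analyses a kernel estimator by differentiating $G$ and the design density in every direction. He uses one derivative more than in univariate regression, and states that $\theta_0$ can be estimated at rate $n^{-1/2}$ if both functions have more than $5/2$ derivatives.

We ask how much of this is needed. Suppose only that the curve $g$ is $s$-Hölder and can be taken to have compact support, that the prediction error grows quadratically as $\theta$ leaves $\theta_0$, and that certain moments are bounded. The design need not have a density, and $G$ need not be continuous. Our conclusions are these.

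(a) If $s>1$, then $\theta\mapsto E(Y\mid\theta\cdot X)$ is Lipschitz in mean square at $\theta_0$ (Theorem 3.1). Regularity in the direction is a consequence of optimality, and does not have to be assumed.

(b) If $s>3/2$, there is an estimator of $\theta_0$ whose error is at most $C\{(p+x)/n\}^{1/2}$ with probability at least $1-e^{-x}$, for every $x\ge0$ (Theorem 4.1). The constant does not depend on $p$. The moments required are a conditional second moment of $Y$ and fourth moments of the projections of $X$. The order $(p/n)^{1/2}$ is optimal for $p\le n$ (Theorem 4.3).

(c) If $1<s<3/2$ and $p$ is fixed, the minimax rate is exactly $n^{-2s/(2s+3)}$. Root-$n$ estimation is then impossible, even with a known uniform design and Gaussian errors (Theorems 4.1 and 4.3).

(d) In both ranges the approximation $g(\theta_0\cdot x)$ is estimated with root mean squared error of order $n^{-s/(2s+1)}$ plus the orientation rate (Theorem 4.2).

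The upper bounds hold at each of a fixed number of stages of the pursuit algorithm, provided each stage satisfies the assumptions. We prove them for sums of $J$ functions of $q$-dimensional projections. The lower bounds concern one stage with $J=1$.

Section 2 gives the assumptions and the estimator. Section 3 proves (a). The statistical results are stated and discussed in Section 4, and proved in Section 5.

The method is due to Friedman and Stuetzle [5]; see also Huber [10]. Much of its later theory assumes that $G$ is exactly a ridge function or a sum of them [4, 7, 9]. Without that assumption, Ichimura and Lee [11] and Wang and Yang [19] obtain normal limits for fixed $p$. The latter authors require four derivatives of $G$ and of a design density bounded away from zero. Closest to our setting is Andresen [1], who gives finite-sample bounds, places the main smoothness condition on the best profile, and also considers the stagewise procedure. For a misspecified model he needs a Lipschitz design density bounded below, smoothness above $14/3$, and $p^6\log n/n\to0$. We know of no earlier determination of the necessary smoothness, or of the dependence on $p$, under assumptions like ours.

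Several of our tools are borrowed. Multiplying two independent undersmoothed fits is the double cross-fitting of Newey and Robins [16]. The fits are constant-step stochastic gradient recursions, as studied by Bach and Moulines [2]. The passage from tests to an estimator follows Le Cam [12] and Birgé [3], with majority votes as in Lugosi and Mendelson [14]. The lower bound uses correlated perturbations in the manner of Robins et al. [17]. For linear functionals of a regression, Hirshberg and Wager [8] showed that smoothness of the regression can make up for its absence in other nuisance functions. What is new here is Theorem 3.1, and a bound on how the recursions vary with the direction that needs only moments of the design.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. Functions of $x$ are identified with the corresponding functions of $X$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the quantities $s,L,q,J,K$ introduced below. In particular they do not depend on $p$ or $n$.

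## 2. Projective approximations and their estimators

Fix positive integers $q$ and $J$, and let $p>q$. The classical case is $q=J=1$. An *orientation* $\theta$ is a $p\times Jq$ matrix, viewed as $J$ blocks of $q$ columns. Let $\Omega$ be the set of orientations in which each block has orthonormal columns. A function on $\mathbb R^{Jq}$ is *additive* if it is a sum of $J$ components, each depending on one block of coordinates.

For any orientation, let $\mathcal L_\theta$ be the closure in $L^2(P)$ of the variables $\varphi(\theta^TX)$ with $\varphi$ bounded, measurable and additive. Let $\Pi_\theta$ be the orthogonal projection onto $\mathcal L_\theta$, and put
$$G_\theta=\Pi_\theta Y,\qquad S(\theta)=\|Y-G_\theta\|^2. \tag{2.1}$$
When $J=1$, $G_\theta=E(Y\mid\theta^TX)$. Each $\mathcal L_\theta$ is contained in $\mathcal L_{\theta'}$ for some $\theta'\in\Omega$, so a minimizer of $S$ over $\Omega$ minimizes it over all orientations.

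Two members of $\Omega$ are *equivalent* if they differ by a permutation of the blocks and orthogonal transformations within blocks. Let $d(\theta,\theta')$ be the least Frobenius distance between matrices equivalent to $\theta$ and $\theta'$.

Let $s>1$, $L\ge1$ and $\nu=\max\{4,\lfloor2/(s-1)\rfloor+1\}$. Thus $\nu=4$ when $s>3/2$. Our conditions are as follows.

**(2.2)** $E(Y^2\mid X)\le L^2$, and $E|v\cdot X|^\nu\le L^\nu$ for every unit vector $v$.

**(2.3)** For some $\theta_0\in\Omega$ and all $\theta\in\Omega$, $S(\theta)-S(\theta_0)\ge L^{-1}d(\theta,\theta_0)^2$.

**(2.4)** $G_{\theta_0}=g(\theta_0^TX)$, where $g$ is additive, and each component of $g$ has $s$-Hölder norm at most $L$ and vanishes outside the ball of radius $L$ about the origin.

We use rotation-invariant Hölder norms, so that $\theta_0$ may be replaced by any equivalent matrix. Write $G_0=G_{\theta_0}$. Condition (2.3) quantifies the usual assumption of a unique, nondegenerate minimum. If $\theta_0^TX$ is bounded, the support condition in (2.4) is only a choice of extension for $g$. Unlike [6], we do not trim the criterion to a region inside the support of $X$.

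For the stagewise algorithm put $R_1=Y$. Let $\theta_j$ and $G_j$ be the best orientation and the best approximation for the response $R_j$, and put $R_{j+1}=R_j-G_j$. Let $\mathcal P_K(s,L)$ be the class of laws for which each of $(X,R_1),\dots,(X,R_K)$ satisfies (2.2)–(2.4). We observe $n\ge2K$ independent copies of $(X,Y)$.

Take a compactly supported orthonormal wavelet basis on $\mathbb R^q$ with more than $\max(s,\nu)$ continuous derivatives and vanishing moments. Include the scaling functions at level $0$, and omit the usual factor $2^{lq/2}$ at level $l$. Keep the functions whose supports meet the ball of radius $L$, and make one copy for each block. Call the resulting functions on $\mathbb R^{Jq}$ $\psi_{l\alpha}$. At level $l$ there are at most $C2^{lq}$ of them, their supports overlap at most $C$ times, and their derivatives of order $i\le\nu$ are bounded by $C2^{li}$. By the standard coefficient bound [15], condition (2.4) gives
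$$g=\sum_{l\ge0}g_l,\qquad g_l=\sum_\alpha c_{l\alpha}\psi_{l\alpha},\qquad |c_{l\alpha}|\le C_02^{-ls},\qquad |D^ig_l|\le C2^{l(i-s)}\quad(i\le\nu). \tag{2.5}$$

To define the estimator, suppose that $s>\max(1,q/2)$ and $s\ne1+q/2$, and put
$$\beta=\min\Big\{\frac12,\ \frac{2s}{2s+q+2}\Big\}.$$
Three large constants $\tau,C_1,C_2$ will be chosen, in that order. Divide the sample into $2K$ parts of size $\lfloor n/2K\rfloor$. Part $j$ is used to construct $\hat\theta_j$, given $\hat\theta_1,\dots,\hat\theta_{j-1}$.

*Comparing two orientations.* The amount of smoothing depends on the distance $\eta$ between the orientations being compared. Let $M$ be the least nonnegative integer with $2^{-Ms}\le\eta\tau^{-1/2}$, and put
$$m=\lceil C_1\eta^{-1/\beta}\rceil,\qquad \gamma=\frac{\tau}{m\eta^2},\qquad \Phi(u)=\big(a_l\psi_{l\alpha}(u)\big)_{l\le M,\,\alpha}, \tag{2.6}$$
where $a_l=c\,2^{-l(s-q/2)}\{1+\min(l,M-l)\}$. Since $s>q/2$, we may fix $c$ so that $|\Phi|\le1$.

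A *run* at $\theta$ uses $j$ disjoint streams of $m$ observations. Let $\vartheta_i=\hat\theta_i$ for $i<j$, and $\vartheta_j=\theta$. For $i=1,\dots,j$ in turn, pass through the $i$th stream $(X_k,Y_k)_{0\le k<m}$, starting from $w^i_0=0$:
$$f^i_k(x)=w^i_k\cdot\Phi(\vartheta_i^Tx),\qquad w^i_{k+1}=w^i_k+\gamma\Big\{Y_k-\sum_{i'\le i}f^{i'}_k(X_k)\Big\}\Phi(\vartheta_i^TX_k). \tag{2.7}$$
The output is the sequence of fits $\hat f_k=\sum_{i\le j}f_k^i$.

A *batch* consists of $(2j+1)m$ observations. It supplies two independent runs $\hat f$ and $\hat f^\circ$, and one further stream, on which we compute
$$F(\theta)=\sum_{k<m}\{Y_k-\hat f_k(X_k)\}\{Y_k-\hat f^\circ_k(X_k)\}. \tag{2.8}$$

Given two orientations at distance $\eta$, fix equivalent matrices $\theta,\tilde\theta$ with $|\theta-\tilde\theta|=\eta$. Cut part $j$ into as many batches as possible. In each batch compute $F(\theta)$ and $F(\tilde\theta)$ from the same streams. Say that $\theta$ *beats* $\tilde\theta$ if $F(\theta)\le F(\tilde\theta)$ in at least half the batches. At least one of the two beats the other.

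*The orientation estimate.* Put $\eta_n=(C_2p/n)^\beta$. If $\eta_n>1$, choose $\hat\theta_j$ arbitrarily. Otherwise let $\mathcal N$ be a maximal $\eta_n\tau^{-1/2}$-separated subset of $(\Omega,d)$, and compare all pairs in $\mathcal N$ at distance at least $\eta_n$. Let $\hat\theta_j$ minimize over $\mathcal N$ the radius
$$\operatorname{rad}(\tilde\theta)=\max\{d(\theta,\tilde\theta):\theta\text{ beats }\tilde\theta\},\qquad\max\emptyset=0.$$

*The curve estimate.* Choose $M_n$ with $2^{M_n}\asymp n^{1/(2s+q)}$. Using part $K+j$, let $\hat G_j$ be the least squares fit to $Y-\sum_{i<j}\hat G_i(X)$ from the convex set
$$\mathcal C_j=\Big\{x\mapsto\sum_{l\le M_n}\sum_\alpha b_{l\alpha}\psi_{l\alpha}(\hat\theta_j^Tx):\ |b_{l\alpha}|\le C_02^{-ls}\Big\}. \tag{2.9}$$

## 3. Calculus at a best orientation

A smooth profile in one direction does not ordinarily control the neighbouring directions. Let $X$ be uniform on $[-1,1]^2$ and let $G(x)=x_1+x_2\sin(Nx_1)$, with $N$ large. The profile along the first axis is linear, but $G_\theta$ changes by an amount of order $1$ when $\theta$ turns through an angle $1/N$. Such behaviour is impossible at a minimizer of $S$.

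**THEOREM 3.1.** *Let $s>1$, let $\theta_0$ minimize $S$ over $\Omega$, and assume (2.2) and (2.4). Then for every orientation $\theta$,*
$$\|G_\theta-G_0\|\le C|\theta-\theta_0|,\qquad 0\le S(\theta)-S(\theta_0)\le C|\theta-\theta_0|^2.$$

**PROOF.** Write $\theta=\theta_0+tv$ with $|v|=1$, and write $\Pi_t$ for $\Pi_\theta$. Put $U=\theta_0^TX$, $V=v^TX$, $\varepsilon=Y-g(U)$, and
$$\Delta_t=g(U+tV)-g(U),\qquad \mu(t)=\|\Pi_t\varepsilon\|,\qquad H(t)=E\{\varepsilon g(U+tV)\}.$$
By (2.2) and Minkowski's inequality, $E|V|^\nu\le L^\nu$. Also $E(\varepsilon^2\mid X)\le C$ and $\|\Delta_t\|\le C|t|$. Since $g(U+tV)\in\mathcal L_\theta$ and $\varepsilon\perp\mathcal L_{\theta_0}$,
$$G_\theta-G_0=\Delta_t+\Pi_t(\varepsilon-\Delta_t), \tag{3.1}$$
$$0\le S(\theta)-S(\theta_0)=-2H(t)+\|\Delta_t\|^2-\|\Pi_t(\varepsilon-\Delta_t)\|^2. \tag{3.2}$$
The inequality in (3.2) gives
$$\mu(t)^2\le C\{t^2+|H(t)|\}. \tag{3.3}$$
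It also gives $H(t)\le Ct^2$ for both signs of $t$. As $H$ is differentiable and $H(0)=0$, we have $H'(0)=0$.

We next bound $H$ in terms of $\mu$. Fix $t_0\in(0,1]$ and put
$$B=\max\Big\{1,\ \sup_t\frac{\mu(t)}{\max(|t|,t_0)}\Big\},$$
which is finite because $\mu\le\|\varepsilon\|$. Let $H_l(t)=E\{\varepsilon g_l(U+tV)\}$. Since $g_l(U+tV)\in\mathcal L_\theta$, (2.5) shows that
$$H_l(0)=0,\qquad |H_l(t)|\le C2^{-ls}\mu(t),\qquad |H_l^{(\nu)}(t)|\le C2^{l(\nu-s)}. \tag{3.4}$$

The Landau–Kolmogorov inequality states that if $|\varphi|\le a\le1$ and $|\varphi^{(\nu)}|\le1$ on $[-1,1]$, then $|\varphi^{(i)}|\le Ca^{1-i/\nu}$ there. Apply it to $\varphi(z)=c2^{ls}H_l(2^{-l}z)$. For any $r\in[t_0,1]$, for $i=1,2$ and for $|t|\le2^{-l}$, we obtain
$$|H_l^{(i)}(t)|\le CB\,2^{l(i-s)}\max(2^{-l},r)^{1-i/\nu}. \tag{3.5}$$

Because $s>1$, the series $H=\sum H_l$ may be differentiated termwise. Hence
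$$H(t)=\sum_l\{H_l(t)-tH_l'(0)\}.$$
Let $|t|\le r$. By Taylor's formula and (3.5), the terms with $2^{-l}\ge r$ contribute at most
$$CBr^2\sum_l2^{-l(s-1-2/\nu)}\le CBr^2,$$
since $\nu>2/(s-1)$. By (3.4), and (3.5) with $i=1$, the other terms contribute at most
$$CB\sum_{l:\,2^{-l}<r}\big\{2^{-ls}r+2^{-l(s-1)}r^{2-1/\nu}\big\}\le CBr^{s+1-1/\nu}\le CBr^2.$$
Thus $|H(t)|\le CB\max(|t|,t_0)^2$ for $|t|\le1$. For $|t|>1$ this bound is trivial.

Substitution in (3.3) yields $B^2\le CB$. Therefore $B\le C$, whatever the value of $t_0$. Letting $t_0\to0$ gives $\mu(t)\le C|t|$ and $|H(t)|\le Ct^2$. The theorem follows from (3.1) and (3.2). □

## 4. Rates of convergence

Our main result concerns the orientations.

**THEOREM 4.1.** *Let $s>\max(1,q/2)$ and $s\ne1+q/2$. The constants $\tau,C_1,C_2$ can be chosen, depending only on $s,L,q,J,K$, so that for all $p>q$, $n\ge2K$, $x\ge0$ and $P\in\mathcal P_K(s,L)$,*
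$$P\Big\{\max_{j\le K}d(\hat\theta_j,\theta_j)>C\Big(\frac{p+x}{n}\Big)^\beta\Big\}\le e^{-x}.$$

Above the threshold $1+q/2$, each orientation is therefore estimated at the rate of a regular parametric problem of dimension $p$. This holds at later stages although the earlier curves can be estimated only at nonparametric rates. The expectation of (2.8) involves only the means of the earlier fits, and their biases can be made far smaller than their random errors.

**THEOREM 4.2.** *Under the conditions of Theorem 4.1, for each $j\le K$,*
$$E\|\hat G_j-G_j\|^2\le C\big\{n^{-2s/(2s+q)}+(p/n)^{2\beta}\big\}.$$

The first term is the usual rate for $q$-variate regression with $s$ derivatives. It dominates whenever $p$ is fixed. For ridge functions with $s>3/2$, it dominates as long as $p=O(n^{1/(2s+1)})$.

The next theorem shows that both values of $\beta$ are best possible. The infima are over all estimators.

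**THEOREM 4.3.** *Let $J=K=1$ and $p>q$.*

(i) *Let $s>1$. There are $L_0$ and $c>0$, depending only on $s$ and $q$, such that for $L\ge L_0$ and all $n$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P_1(s,L)}P\big[d(\hat\theta,\theta_1)\ge c\min\{1,(p/n)^{1/2}\}\big]\ge c.$$

(ii) *Let $\max(1,q/2)<s<1+q/2$. There are $L_0$ and $c>0$, depending only on $s$, $q$ and $p$, such that for $L\ge L_0$ and all large $n$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P_1(s,L)}P\big\{d(\hat\theta,\theta_1)\ge cn^{-2s/(2s+q+2)}\big\}\ge\tfrac14.$$
*This remains true if $X$ is known to be uniform on the unit ball and $Y-G(X)$ is known to be standard normal and independent of $X$.*

These results leave some matters open. At $s=1+q/2$, applying Theorem 4.1 with a slightly smaller $s$ gives every exponent below $1/2$; we do not decide whether $1/2$ is attained. Below the threshold we claim optimality in $n$ only. We obtain deviation bounds and no limit distribution. Finally, the estimator uses $s$ and $L$ and searches a net of size exponential in $p$, so the theorems describe what is statistically possible and make no claim about fast computation.

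## 5. Proofs for Section 4

**PROOF OF THEOREM 4.1.** Steps (i)–(iv) analyse one batch at one distance $\eta$, and step (v) combines the comparisons. Constants written $C_\tau$ may depend on $\tau\ge4$, while those written $C$ do not. Until step (v), neither depends on $C_1$ or $C_2$.

Put $\lambda=\eta^{2-1/\beta}$. Since $\Omega$ has bounded diameter, $\lambda\ge c$. Also $m\eta^2\ge C_1\lambda$, so by taking $C_1$ large we may assume $\gamma\le1/8$.

For $g$ as in (2.5), let $w^*=(c_{l\alpha}/a_l)_{l\le M}$. Then
$$|w^*|^2\le C\sum_{l\le M}\{1+\min(l,M-l)\}^{-2}\le C,\qquad \sup|g-w^*\cdot\Phi|\le C\eta\tau^{-1/2}. \tag{5.1}$$
Because $s\ne1+q/2$, the squared Lipschitz constant of $\Phi$ is at most
$$C\sum_{l\le M}a_l^24^l\le C2^{M(q+2-2s)_+}\le C_\tau\lambda^2. \tag{5.2}$$

*Step (i): operator bounds.* Let $\mathcal H$ be the space of square integrable functions of $X$. Give $\mathcal H^m$ the inner product $\langle z,z'\rangle_m=\sum_{k<m}\langle z_k,z'_k\rangle$ and norm $\|\cdot\|_m$, and regard a single function as a constant sequence.

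For an orientation $\theta$, put $\phi(x)=\Phi(\theta^Tx)$. Let $T$ be the operator $w\mapsto w\cdot\phi\in\mathcal H$, and define
$$\Sigma=T^*T,\qquad Q_i=T(I-\gamma\Sigma)^i,\qquad W_kz=\gamma\sum_{i<k}Q^*_{k-1-i}z_i,\qquad(\mathcal Az)_k=TW_kz.$$
A tilde denotes the same objects at a second orientation $\tilde\theta$. Put $\delta^2=E|\phi(X)-\tilde\phi(X)|^2$, which is the squared Hilbert–Schmidt norm $\|T-\tilde T\|_{HS}^2$. Below, $Q_i\phi(x)$ is the element of $\mathcal H$ obtained by applying $Q_i$ to the vector $\phi(x)$.

**LEMMA 5.1.** *We have*
$$\gamma\sum_{i\ge0}\|Q_iw\|^2\le|w|^2,\qquad\|W_k\|_{op}^2\le\gamma,\qquad\|\mathcal A\|_{op}\le1, \tag{5.3}$$
$$\gamma\sum_{i\ge0}E\|Q_i\phi(X)-\tilde Q_i\tilde\phi(X)\|^2\le C\delta^2,\qquad\|\mathcal A-\tilde{\mathcal A}\|_{HS}^2\le C\gamma m\delta^2. \tag{5.4}$$

**PROOF.** Diagonalize $\Sigma$, whose eigenvalues lie in $[0,1]$. The first bound in (5.3) reduces to $\sum_iy(1-y)^{2i}\le1$ for $0\le y\le1$, and the second follows by taking adjoints. On each eigenspace of $TT^*$, $\mathcal A$ is convolution with a sequence $y(1-y)^i$ whose sum is at most $1$. This gives the third.

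For (5.4), let $\rho_i(\sigma)=\sigma^2(1-\gamma\sigma^2)^i$ for $|\sigma|\le1$. With $y=\gamma\sigma^2\le1/8$,
$$\gamma\sum_i\rho_i'(\sigma)^2\le8y\sum_i\big\{(1-y)^{2i}+i^2y^2(1-y)^{2i-2}\big\}\le C.$$
Hence $\gamma\sum_i\{\rho_i(\sigma)-\rho_i(\sigma')\}^2\le C(\sigma-\sigma')^2$.

Consider the self-adjoint operator $\mathbb T=\begin{pmatrix}0&T\\T^*&0\end{pmatrix}$ and its analogue $\tilde{\mathbb T}$, on a finite-dimensional space containing both ranges. If $(\sigma_a,e_a)$ and $(\tilde\sigma_b,\tilde e_b)$ are their orthonormal eigensystems, then for any function $\rho$,
$$\|\rho(\mathbb T)-\rho(\tilde{\mathbb T})\|_{HS}^2=\sum_{a,b}\{\rho(\sigma_a)-\rho(\tilde\sigma_b)\}^2\langle e_a,\tilde e_b\rangle^2.$$
The upper left block of $\rho_i(\mathbb T)$ is $Q_iT^*$. Therefore
$$\gamma\sum_i\|Q_iT^*-\tilde Q_i\tilde T^*\|_{HS}^2\le C\|\mathbb T-\tilde{\mathbb T}\|_{HS}^2=2C\delta^2.$$
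Since $Q_iT^*z=E\{z(X)Q_i\phi(X)\}$, the left side equals the first sum in (5.4). The second bound follows because $\mathcal A$ has $(k,i)$ block $\gamma Q_{k-1-i}T^*$ for $i<k$, and zero blocks otherwise. □

*Step (ii): one pass.* Call a random sequence of functions $h=(h_k)_{k<m}$ *tame* if
$$\sup_{k,x}Eh_k(x)^2\le C_\tau,\qquad\operatorname{Var}\langle h,z\rangle_m\le C_\tau\|z\|_m^2\quad\text{for all }z\in\mathcal H^m.$$
Call $b$ an *admissible offset* if it is tame and $\|Eb\|_m^2\le Cm\eta^2/\tau$. Offsets will represent the error left by earlier stages.

Let $(X,Y)$ satisfy (2.2)–(2.4), and let $b$ be an admissible offset independent of the stream $(X_k,Y_k)$. Consider the recursion
$$w_0=0,\quad f_k=Tw_k,\quad h_k=b_k+f_k,\quad r_k=Y_k-h_k(X_k),\quad w_{k+1}=w_k+\gamma r_k\phi(X_k). \tag{5.5}$$

**LEMMA 5.2.** *If $|\theta-\theta_0|\le2\eta$, then $h$ and $f$ are tame, and*
$$\|Eh-G_\theta\|_m^2+\|Eh-G_0\|_m^2\le Cm\big(|\theta-\theta_0|^2+\eta^2/\tau\big). \tag{5.6}$$

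**PROOF.** Given $b$ and the observations before time $k$, the mean of $r_k\phi(X_k)$ is $T^*(G_\theta-b_k)-\Sigma w_k$. Here we have used that the range of $T$ lies in $\mathcal L_\theta$. Let $\zeta_k$ be $r_k\phi(X_k)$ minus this conditional mean. Solving the recursion gives
$$w_k=W_k(G_\theta-b)+\xi_k,\qquad\xi_k=\gamma\sum_{i<k}(I-\gamma\Sigma)^{k-1-i}\zeta_i. \tag{5.7}$$
The $\zeta_i$ are martingale differences, and $E(\xi_k\mid b)=0$.

Let $e=G_\theta-Tw^*$. By Theorem 3.1, the Lipschitz property of $g$, and (5.1), we have $\|e\|\le C(|\theta-\theta_0|+\eta\tau^{-1/2})$. From (5.7),
$$Ew_k=w^*-(I-\gamma\Sigma)^kw^*+W_k(e-Eb),$$
$$Ef_k-G_\theta=-e-Q_kw^*+\{\mathcal A(e-Eb)\}_k.$$
By (5.3), $\sum_k\|Q_kw^*\|^2\le C/\gamma=Cm\eta^2/\tau$. Together with $\|\mathcal A\|_{op}\le1$ and Theorem 3.1, this proves (5.6). We also obtain $|Ew_k|\le C+C(\gamma m\eta^2)^{1/2}\le C_\tau$.

Put $B_k=\max_{i\le k}\sup_xEh_i(x)^2$. Since $h_i$ is independent of $(X_i,Y_i)$, we have $E(r_i^2\mid X_i)\le2L^2+2B_i$. Consequently, for every vector $v$,
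$$E(v\cdot\zeta_i)^2\le(2L^2+2B_i)\|Tv\|^2. \tag{5.8}$$
For $|v|\le1$, (5.3) now gives $E(v\cdot\xi_k)^2\le\gamma(2L^2+2B_{k-1})$, and tameness of $b$ gives $\operatorname{Var}(v\cdot W_kb)\le C_\tau\gamma$. Taking $v=\phi(x)$, we find
$$B_k\le C_\tau+4\gamma B_{k-1}\le C_\tau+\tfrac12B_{k-1}.$$
So the $B_k$ are bounded by a constant $C_\tau$.

Finally, $h=b+\mathcal A(G_\theta-b)+T\xi$, where $T\xi=(T\xi_k)_k$. The first two terms satisfy the required variance bound, by (5.3). For the third,
$$\langle T\xi,z\rangle_m=\sum_i\zeta_i\cdot v_i,\qquad v_i=\gamma\sum_{k>i}(I-\gamma\Sigma)^{k-1-i}T^*z_k,$$
and $Tv_i=(\mathcal A^*z)_i$. By (5.8) its variance is at most $C_\tau\|\mathcal A^*z\|_m^2\le C_\tau\|z\|_m^2$. Thus $h$ is tame, and so is $f=h-b$. □

Pass $i$ of (2.7) is the recursion (5.5) with response $R_i$ and offset $\sum_{i'<i}(f^{i'}-G_{i'})$. If $d(\hat\theta_i,\theta_i)\le\eta\tau^{-1/2}$, then Lemma 5.2, applied with the matrix equivalent to $\theta_i$ that is nearest to $\hat\theta_i$, shows that the next offset is admissible too. The first offset is zero and there are at most $K$ passes. So, conditionally on the earlier estimates, the offset in pass $j$ is admissible whenever
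$$d(\hat\theta_i,\theta_i)\le\eta\tau^{-1/2}\quad\text{for all }i<j. \tag{5.9}$$

In steps (iii) and (iv) we assume (5.9), and write $Y,\theta_0$ for $R_j,\theta_j$, with $G=E(Y\mid X)$. We consider a pair satisfying
$$|\theta-\tilde\theta|=d(\theta,\tilde\theta)=\eta,\qquad d(\tilde\theta,\theta_0)\le\eta\tau^{-1/2}. \tag{5.10}$$
Replace $\theta_0$ by the equivalent matrix nearest to $\tilde\theta$. Then $|\theta-\theta_0|\le2\eta$ and $d(\theta,\theta_0)\ge\eta/2$.

*Step (iii): changing the orientation.* Let $h,\tilde h$ be given by (5.5) at $\theta,\tilde\theta$, with the same offset and the same stream.

**LEMMA 5.3.** $D:=E\|h-\tilde h\|_m^2\le C_\tau(m\eta^2+\lambda^2)$.

**PROOF.** By (5.7),
$$D=\|Eh-E\tilde h\|_m^2+E\|(\mathcal A-\tilde{\mathcal A})(b-Eb)\|_m^2+E\|T\xi-\tilde T\tilde\xi\|_m^2.$$
The first term is at most $Cm\eta^2$, by (5.6). The second is at most $C_\tau\gamma m\delta^2$, by tameness of $b$ and (5.4).

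For the third, use orthogonality of martingale differences and the fact that centring reduces second moments. It is at most
$$\gamma^2\sum_{k<m}\sum_{i\ge0}E\|r_kQ_i\phi(X_k)-\tilde r_k\tilde Q_i\tilde\phi(X_k)\|^2.$$
Write the expression inside the norm as
$$(r_k-\tilde r_k)Q_i\phi(X_k)+\tilde r_k\{Q_i\phi(X_k)-\tilde Q_i\tilde\phi(X_k)\}.$$
We have $\gamma\sum_i\|Q_i\phi(X_k)\|^2\le1$, $\sum_kE(r_k-\tilde r_k)^2=D$ and $E(\tilde r_k^2\mid X_k)\le C_\tau$. By (5.4), the third term is therefore at most $2\gamma D+C_\tau\gamma m\delta^2$.

Since $D$ is finite and $2\gamma\le1/4$, it follows that $D\le C_\tau(m\eta^2+\gamma m\delta^2)$. By (5.2) and (2.2), $\delta^2\le C_\tau\lambda^2\eta^2$, while $\gamma m\eta^2=\tau$. □

*Step (iv): one batch.*

**LEMMA 5.4.** *If $\tau$ and then $C_1$ are large enough, (5.9) and (5.10) imply that $P\{F(\theta)\le F(\tilde\theta)\}\le1/4$.*

**PROOF.** In the present notation $F(\theta)=\sum_k\{Y_k-h_k(X_k)\}\{Y_k-h_k^\circ(X_k)\}$. Here $(h^\circ,\tilde h^\circ)$ is an independent copy of $(h,\tilde h)$, and the stream is independent of both. Since $Ef_k\in\mathcal L_\theta$,
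$$EF(\theta)=\sum_k\|Y-Eh_k\|^2=mS(\theta)-2\langle G-G_\theta,Eb\rangle_m+\|Eh-G_\theta\|_m^2.$$
Put $Z=F(\theta)-F(\tilde\theta)$. By (2.3), Theorem 3.1 and (5.6),
$$EZ\ge m\{S(\theta)-S(\tilde\theta)\}-2\|G_\theta-G_{\tilde\theta}\|_m\|Eb\|_m-\|E\tilde h-G_{\tilde\theta}\|_m^2\ge m\eta^2\Big(\frac1{4L}-\frac C{\sqrt\tau}\Big).$$
Fix $\tau$ so large that $EZ\ge m\eta^2/(8L)$.

The $k$th summand of $Z$ is
$$(\tilde h_k-h_k)(X_k)\{Y_k-h_k^\circ(X_k)\}+\{Y_k-\tilde h_k(X_k)\}(\tilde h_k^\circ-h_k^\circ)(X_k).$$
Conditioning on $X_k$, and using tameness and the independence of the runs, we see that its second moment is at most $C_\tau E\|h_k-\tilde h_k\|^2$. The summands are independent given the runs. So the expected conditional variance of $Z$ is at most $C_\tau D$.

The conditional mean of $Z$ given the runs is
$$\langle\tilde h-h,\,G-h^\circ\rangle_m+\langle G-\tilde h,\,\tilde h^\circ-h^\circ\rangle_m.$$
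The two terms are handled in the same way, so consider the first. We have $\tilde h-h=\tilde f-f$, with $f_k\perp G-G_\theta$ and $\tilde f_k\perp G-G_{\tilde\theta}$. The term therefore equals
$$\langle\tilde f,\,G_{\tilde\theta}-G_\theta\rangle_m+\langle\tilde h-h,\,G_\theta-Eh\rangle_m-\langle\tilde h-h,\,h^\circ-Eh^\circ\rangle_m.$$
The first two of these have variance at most $C_\tau m\eta^2$, by tameness, Theorem 3.1 and (5.6). The last has second moment at most $C_\tau D$, because $h^\circ$ is tame and independent of $\tilde h-h$.

Lemma 5.3 now gives $\operatorname{Var}Z\le C_\tau(m\eta^2+\lambda^2)$. Since $m\eta^2\ge C_1\lambda\ge cC_1$, Chebyshev's inequality yields $P(Z\le0)\le C_\tau/C_1$. □

*Step (v): all comparisons.* The constants $\tau$ and $C_1$ are now fixed, and are absorbed into $c$ and $C$. We may assume $\eta_n\le1$, as otherwise the theorem is trivial. If $C_2$ is large, a comparison at distance $\eta\ge\eta_n$ has at least $cn\eta^{1/\beta}$ batches.

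Choose $\theta^*\in\mathcal N$ with $d(\theta^*,\theta_j)\le\eta_n\tau^{-1/2}$. Let $t\ge\eta_n$. Condition on the earlier parts of the sample, and suppose that $d(\hat\theta_i,\theta_i)\le t\tau^{-1/2}$ for all $i<j$. By Lemma 5.4 and Hoeffding's inequality, a point at distance $\eta\ge t$ from $\theta^*$ beats it with probability at most $\exp(-cn\eta^{1/\beta})$.

For $r\ge\eta_n$, take the points of $\mathcal N$ within distance $2r$ of $\theta^*$, and represent each by the equivalent matrix nearest to $\theta^*$. A volume comparison in $\mathbb R^{Jqp}$ bounds their number by
$$(1+4r\tau^{1/2}/\eta_n)^{Jqp}\le\exp\{Cp(r/\eta_n)^{1/\beta}\}=\exp(Cnr^{1/\beta}/C_2).$$
Fix $C_2$ large, and sum over the shells $r\le\eta<2r$ with $r=t,2t,4t,\dots$. The conditional probability that $\operatorname{rad}(\theta^*)\ge t$ is then at most $C\exp(-cnt^{1/\beta})$.

If $d(\hat\theta_j,\theta^*)\ge\eta_n$, one of these two points beats the other, and so
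$$d(\hat\theta_j,\theta^*)\le\max\{\operatorname{rad}(\hat\theta_j),\operatorname{rad}(\theta^*)\}=\operatorname{rad}(\theta^*).$$
We conclude that, for $t\ge\eta_n$,
$$P\{d(\hat\theta_j,\theta_j)>2t\}\le P\Big\{\max_{i<j}d(\hat\theta_i,\theta_i)>t\tau^{-1/2}\Big\}+C\exp(-cnt^{1/\beta}).$$
Induction on $j$ gives $P\{\max_jd(\hat\theta_j,\theta_j)>Ct\}\le C\exp(-cnt^{1/\beta})$ for $t\ge\eta_n$. Take $t$ to be a large multiple of $\{(p+x)/n\}^\beta$. □

**PROOF OF THEOREM 4.2.** Condition on all data used before part $K+j$. Put $\mathcal E=\sum_{i<j}(\hat G_i-G_i)$, so that the response being fitted is $R_j-\mathcal E$. The set $\mathcal C_j$ is convex, compact and uniformly bounded. It lies in a subspace of $\mathcal L_{\hat\theta_j}$ of dimension $N\le C2^{M_nq}$.

Let $f^*$ be the point of $\mathcal C_j$ nearest to $R_j-\mathcal E$ in $L^2(P)$. It is also the point nearest to $\Pi_{\hat\theta_j}(R_j-\mathcal E)$. By Theorem 3.1, this last function is within $Cd(\hat\theta_j,\theta_j)+\|\mathcal E\|$ of $G_j$. By (2.5), some member of $\mathcal C_j$ is within $C\{d(\hat\theta_j,\theta_j)+2^{-M_ns}\}$ of $G_j$. Hence
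$$\|f^*-G_j\|\le C\{d(\hat\theta_j,\theta_j)+2^{-M_ns}+\|\mathcal E\|\}. \tag{5.11}$$

The rest is a standard argument for convex least squares; compare [13]. Let $\mathbb P$ be the empirical measure of part $K+j$, and put $u=\hat G_j-f^*$ and $e=R_j-\mathcal E-f^*$. The two optimality conditions are $\mathbb P\{(e-u)u\}\ge0$ and $P(eu)\le0$. They imply
$$\tfrac12\|u\|^2\le\sup_v\{(\mathbb P-P)(ev)-\tfrac14\|v\|^2\}+\sup_v\{(P-\mathbb P)v^2-\tfrac14\|v\|^2\},$$
where $v$ ranges over $\mathcal C_j-f^*$.

Let $(\chi_a)_{a\le N}$ be an orthonormal basis of the subspace. The first supremum is at most $\sum_a\{(\mathbb P-P)(e\chi_a)\}^2$. This has mean at most $CN/n$, because $E(e^2\mid X)\le C$. By symmetrization and contraction, the second has mean at most $E\sup_v\{C\mathbb P(\sigma v)-\frac14\|v\|^2\}$, where $\sigma$ denotes independent random signs. This is at most $CN/n$ for the same reason.

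Thus $E\|u\|^2\le CN/n$. Theorem 4.1 gives $Ed(\hat\theta_j,\theta_j)^2\le C(p/n)^{2\beta}$, and the result follows from (5.11) by induction on $j$. □

**PROOF OF THEOREM 4.3.** Recall that if $\rho_1,\dots,\rho_q$ are the singular values of $\theta^T\theta'$, then $d(\theta,\theta')^2=2\sum_i(1-\rho_i)$. Let $e$ be the matrix of the first $q$ coordinate vectors $e_1,\dots,e_q$. We write $\theta_0$ for the best orientation.

(i) Let $X$ be standard normal. Let $Y$ be $g(\theta_0^TX)$ plus independent standard normal noise, where $g$ is a fixed nonzero, smooth, radial function with compact support. Let $\hat g_\alpha$ be its orthonormal Hermite coefficients. After rotating $\theta$ and $\theta_0$ so that $\theta^T\theta_0$ is diagonal, we have
$$S(\theta)-S(\theta_0)=\sum_\alpha\hat g_\alpha^2\Big(1-\prod_i\rho_i^{2\alpha_i}\Big)\ge\max_i\,(1-\rho_i^2)\sum_{\alpha:\,\alpha_i\ge1}\hat g_\alpha^2\ge c\,d(\theta,\theta_0)^2.$$
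So these laws belong to $\mathcal P_1(s,L_0)$, with $L_0$ free of $p$.

Choose a $1$-separated set of at least $\max(2,e^{c(p-q)})$ unit vectors $\omega$ orthogonal to $e_1,\dots,e_q$. For each, obtain $\theta_0$ from $e$ by replacing the first column with $(1-t^2)^{1/2}e_1+t\omega$, where $t\le1/2$. These orientations are $t$-separated, and the Kullback–Leibler divergences between the laws of the samples are at most $Cnt^2$. Take $t=c\min\{1,(p/n)^{1/2}\}$ and apply Fano's lemma, or the two-point bound when $p-q$ is small [18, Chapter 2].

(ii) Constants may now depend on $p$. Let $X$ be uniform on the unit ball, with constant density $f$, and let the noise be standard normal. Write $x=(u,z)\in\mathbb R^q\times\mathbb R^{p-q}$. We shall perturb the function $G_*(x)=|u|^2$.

By symmetry,
$$E(G_*\mid\theta^TX=w)=|e^T\theta w|^2+(1-|w|^2)\,\frac{|(I-\theta\theta^T)e|^2}{p-q+2}.$$
Thus $\Pi_\theta G_*$ is a quadratic polynomial in $x$, with matrix of the form $\theta\Gamma\theta^T$, and $S_*(\theta)=\|G_*-\Pi_\theta G_*\|^2$ is smooth in $\theta$. All norms on quadratic polynomials are equivalent, so
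$$S_*(e)=0,\qquad S_*(\theta)\ge c|ee^T-\theta\Gamma\theta^T|^2\ge c|(I-\theta\theta^T)e|^2\ge\tfrac12c\,d(\theta,e)^2. \tag{5.12}$$

*The perturbations.* Let $\psi\ne0$ be smooth, supported in $(0,1)^q$, and orthogonal to polynomials of degree at most $2$. Let $\kappa_0,\kappa_1$ be smooth and supported in $|z|<1/4$, with
$$\int\kappa_0=\int z_1\kappa_1=1,\qquad\int\kappa_1=\int z_1\kappa_0=0.$$
For a large integer $N$, let $k$ range over the integer vectors for which the cube $N^{-1}(k+[0,1]^q)$ lies in $|u|\le1/4$. Their number is of order $N^q$. For signs $\xi_k$, put $G=G_*+R$, where
$$R(u,z)=\sum_k\xi_k\big\{b\,\psi(Nu-k)\kappa_1(z)+a\,(\partial_1\psi)(Nu-k)\kappa_0(z)\big\}.$$
Here $b=c_0/N$ with $c_0$ small, and $a$ is either $0$ or $N^{-s}$. For large $N$ we have $a\le b$, so the derivatives of $R$ of each fixed order $i$ are $O(bN^i)$. Moreover $R$ is supported in $|x|\le1/2$ and is orthogonal to all quadratic polynomials. Hence
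$$S(\theta)=\text{const}+S_*(\theta)-Q(\theta),\qquad Q(\theta)=\|\Pi_\theta R\|^2\le Cb^2.$$

*Location of the minimum.* Parametrize the subspaces near that of $e$ by $\theta=\mathcal O(t)e$, where $t$ is a $(p-q)\times q$ matrix and $\mathcal O(t)=\exp\begin{pmatrix}0&-t^T\\t&0\end{pmatrix}$. Let $B$ be the density of $\theta^TX$. It does not depend on $\theta$, and is smooth and positive in the open unit ball. Put
$$A(w,t)=f\int R\{\mathcal O(t)(w,z)\}\,dz.$$
Then $\Pi_\theta R=A(\theta^TX,t)/B(\theta^TX)$ and $Q=\int A^2/B\,dw$. The function $A$ vanishes for $|w|>1/2$, and its derivatives of total order $i$ in $(w,t)$ are $O(bN^i)$. So the first two derivatives of $Q$ are bounded by $Cc_0^2$.

Fix $c_0$ small. By (5.12), $S$ is then uniformly strongly convex, with bounded Hessian, on a fixed ball about $t=0$. Outside the concentric ball of half the radius, $S$ exceeds $S(e)$ by a fixed amount. It follows that $S$ has a unique minimizing subspace $\theta_0$, that (2.3) holds with a fixed constant, and that
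$$d(\theta_0,e)\asymp|\nabla Q(e)|. \tag{5.13}$$

The moment conditions on $\kappa_0$ and $\kappa_1$ give
$$A(w,0)=fa\sum_k\xi_k(\partial_1\psi)(Nw-k),$$
$$\frac{\partial A}{\partial t_{11}}(w,0)=f\int(-z_1\partial_{u_1}R+w_1\partial_{z_1}R)\,dz=-fbN\sum_k\xi_k(\partial_1\psi)(Nw-k).$$
The first formula implies $|\nabla Q(e)|\le Ca$. Together they give
$$\Big|\frac{\partial Q}{\partial t_{11}}(e)\Big|=2f^2abN\sum_k\int\frac{(\partial_1\psi)^2(Nw-k)}{B(w)}\,dw\ge ca.$$
By (5.13), whatever the signs, $d(\theta_0,e)=0$ when $a=0$, and $d(\theta_0,e)\asymp N^{-s}$ when $a=N^{-s}$.

*Smoothness of the best profile.* Let $t_0$ correspond to $\theta_0$, so that $|t_0|\le Ca$. For each fixed $i$,
$$|D_w^iA(w,t_0)|\le CaN^i+C|t_0|bN^{i+1}\le CN^{i-s}.$$
By interpolation, $A(\cdot,t_0)/B$ has bounded $s$-Hölder norm. The profile is this function plus a quadratic polynomial with bounded coefficients, which we may cut off smoothly outside the unit ball. All the laws constructed therefore lie in $\mathcal P_1(s,L_0)$ for a fixed $L_0$.

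*The two values of $a$ cannot be distinguished.* Let the signs be independent and uniform, and let $P_0,P_1$ be the resulting mixture laws of the sample for $a=0$ and $a=N^{-s}$. Condition on the design and subtract $G_*$ from the responses. Both mixtures then factorize over the cubes.

In a cube containing $r$ observations, the two laws are equal mixtures of $N(\pm\mu,I)$ and of $N(\pm\mu',I)$, where
$$\Lambda:=\max(|\mu|^2,|\mu'|^2)\le Cb^2r,\qquad|\mu-\mu'|^2\le Ca^2r.$$
The density of the first relative to $N(0,I)$ is $\ell_\mu(y)=e^{-|\mu|^2/2}\cosh(\mu\cdot y)\ge e^{-\Lambda/2}$. Under $N(0,I)$ we have $E\ell_\mu\ell_{\mu'}=\cosh(\mu\cdot\mu')$. So the chi-squared divergence is at most
$$e^{\Lambda/2}\sum_{i=2,4,\dots}\frac{|\mu^{\otimes i}-\mu'^{\otimes i}|^2}{i!}\le e^{\Lambda/2}|\mu-\mu'|^2\sum_{i\ge2}\frac{i^2\Lambda^{i-1}}{i!}\le Ca^2b^2r^2e^{Cb^2r}.$$
This also bounds the Kullback–Leibler divergence for the cube.

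Take $N=\lceil C_3n^{2/(2s+q+2)}\rceil$. Then $nN^{-q}\to\infty$, and $b^2nN^{-q}\to0$ because $s<1+q/2$. Each $r$ is binomial with mean at most $CnN^{-q}$. By the Cauchy–Schwarz inequality, $E(r^2e^{Cb^2r})\le C(nN^{-q})^2$ for large $n$. Summing over cubes,
$$\mathrm{KL}(P_1,P_0)\le Cn^2N^{-2s-2-q}\le\tfrac12$$
if $C_3$ is large. By Pinsker's inequality the total variation distance is at most $1/2$.

The best orientations under $P_0$ and $P_1$ are at least $cN^{-s}$ apart. Any estimator must therefore err by at least $\frac12cN^{-s}$ with probability at least $1/4$ under one of the two mixtures, and hence under one of its component laws. Since $N^{-s}\asymp n^{-2s/(2s+q+2)}$, the proof is complete. □
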